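\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,framed}

\newcommand{\luk}{\text{\L}}
\newcommand{\power}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\logic}[1]{\mathbf{#1}}
\newcommand{\model}[1]{\mathcal{#1}}
\newcommand{\free}{\mathfrak{F}}
\newcommand{\Oo}{\mathcal{O}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Coalitional Power in Infinite-Valued {\L}ukasiewicz Logics]{Coalitional Power in Infinite-Valued {\L}ukasiewicz Logics: Completeness and the Limits of Finite Axiomatization}
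\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many-valued coalition logics describe the degree to which a group of players can enforce a graded goal. Kroupa and Teheux axiomatized these logics for finite {\L}ukasiewicz chains of truth degrees. We remove the finiteness assumption on the degrees. For a fixed finite set of at least two players, we give one decidable list of modal axioms, with finitary rules, that is complete with respect to finite game models over every consistent axiomatic extension of {\L}ukasiewicz logic. Over $[0,1]$ it is also complete for playable and for truly playable models. We then prove that the resulting logic has a finite axiomatization with truth-preserving rules if and only if its propositional base is finite-valued. In every other case the axioms of Kroupa and Teheux are incomplete, and so is any set of valid axioms and truth-preserving rules with a bounded number of modal subformulas.
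\end{abstract}
\maketitle

\section{Introduction}
A game form specifies which outcome results from each choice of strategies. It thereby determines, for every coalition, the sets of outcomes that the coalition can enforce against all other players. Pauly's Coalition Logic \cite{Pauly} expresses this power by formulas $[C]\phi$. Its axioms reflect the playability conditions which, after a correction for infinite outcome sets by Goranko et al.\ \cite{GJT}, characterize the effectivity functions of game forms.

Kroupa and Teheux \cite{KT} let formulas take values in a finite chain $\luk_n=\{0,\frac1n,\dots,1\}$ and read $[C]\phi$ as the largest value of $\phi$ that $C$ can guarantee. They obtain a complete logic $\logic{P}_n$ from many-valued versions of Pauly's axioms and two homogeneity axioms. Their proof reduces graded goals to Boolean ones by means of definable thresholds, which exist only on finite scales. The later coalgebraic completeness theorems of Lin and Liau \cite{LL} and of Kurz et al.\ \cite{KPT} cover many other modalities, and Hansen and Poiger \cite{HP} treat a many-valued game logic. These completeness results again concern finite algebras of truth degrees. Over $[0,1]$, Hansoul and Teheux \cite{HT} axiomatize the modal logic of Kripke frames using a rule with infinitely many premises; see \cite{DMS} for a discussion of this rule and \cite{Vidal} for the non-axiomatizability of global consequence. We know of no earlier axiomatization of Coalition Logic over an infinite MV-chain.

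In this paper we treat all consistent axiomatic extensions of {\L}ukasiewicz logic, or equivalently all nontrivial varieties $\V$ of MV-algebras. The set of players is finite and has at least two elements. There are two main results. Theorem~\ref{thm:comp} shows that a finitary logic $\logic{P}_\V$, whose modal axioms do not depend on $\V$, is complete for the finite game models over any class of chains generating $\V$. It contains the completeness theorem for $\logic P_n$ and extends each of its clauses to $[0,1]$. Theorem~\ref{thm:dich} shows that $\logic P_\V$ has a finite axiomatization with truth-preserving rules exactly when $\V$ is generated by finitely many finite chains. So a finite scale is not needed for completeness, but it is needed for finite axiomatizability. The obstruction lies in the strategic modalities: it persists when all valid formulas about the empty and the grand coalition are taken as axioms.

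Sections~\ref{sec:forms} and~\ref{sec:mv} introduce effectivity functions and the inequality on which our axiomatization rests. In Section~\ref{sec:coh} we characterize the maps on an arbitrary MV-algebra that agree with a game form on every finite set of arguments (Theorem~\ref{thm:rep}). A separation argument with rational polyhedra takes the place of thresholds there. Section~\ref{sec:logic} proves completeness, and Section~\ref{sec:fin} deals with finite axiomatizability.

Several tools are borrowed. The use of doubling maps comes from \cite{Ost,HT,KT}. Negation-free {\L}ukasiewicz formulas were applied to games by Cintula and Kroupa \cite{CK}. The side condition of our main axiom is that of the one-step rules for Boolean Coalition Logic in \cite{SP}, and the induction on modal depth follows the coalgebraic method of \cite{Pat}. Refuting finite axiomatizability by a sequence of ever more nearly representable algebras is a strategy going back to Monk \cite{Monk}.

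\section{Game forms and effectivity functions}\label{sec:forms}
Throughout, $N$ is a finite set of players with $|N|\geq2$ and $1\in N$. Its subsets are called \emph{coalitions}, and $\overline C=N\setminus C$.

\begin{definition}
A \emph{game form} $G=(N,\{\Sigma_i\mid i\in N\},S,o)$ consists of nonempty strategy sets $\Sigma_i$, a set $S$ of outcomes and a map $o\colon\prod_i\Sigma_i\to S$. We call $G$ \emph{finite} if $S$ is finite. We write $\sigma_C$ for elements of $\prod_{i\in C}\Sigma_i$ and put
\[
H_G(C)=\{X\subseteq S\mid \exists\sigma_C\ \forall\sigma_{\overline C}\ \ o(\sigma_C\sigma_{\overline C})\in X\}.
\]
\end{definition}

We need the Boolean representation theorem only for finite outcome sets.

\begin{theorem}[{\cite[Theorem 3.2]{Pauly}, \cite[Theorem 1]{GJT}}]\label{thm:pauly}
Let $S$ be finite and nonempty. A map $H\colon\power N\to\power\power S$ equals $H_G$ for a game form $G$ with outcome set $S$ if and only if the following conditions hold.
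\begin{enumerate}
\item Each $H(C)$ is closed under supersets, contains $S$ and omits $\varnothing$.
\item If $C\cap C'=\varnothing$, $X\in H(C)$ and $Y\in H(C')$, then $X\cap Y\in H(C\cup C')$.
\item If $S\setminus X\notin H(\varnothing)$, then $X\in H(N)$.
\end{enumerate}
\end{theorem}

\section{Many-valued effectivity functions}\label{sec:mv}
All MV-algebras and varieties considered below are nontrivial, and \emph{chain} means MV-chain. The standard facts (F1)--(F6) that we use are stated in Appendix~\ref{app}. We write $j.x$ for $x\oplus\dots\oplus x$ with $j$ summands. A term is \emph{positive} if it is built from variables, $0$ and $1$ by $\oplus,\odot,\wedge,\vee$. Positive terms are order-preserving in every argument. Operations are applied to functions pointwise.

\begin{definition}
Let $G$ be a finite game form and $B$ be a chain. For $C\subseteq N$ and $f\in B^S$, put
\begin{equation}\label{eq:EG}
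E_G(C,f)=\max_{\sigma_C}\min_{\sigma_{\overline C}}f(o(\sigma_C\sigma_{\overline C}))=\bigvee_{X\in H_G(C)}\ \bigwedge_{s\in X}f(s).
\end{equation}
\end{definition}

A \emph{configuration} is a tuple $(C_1,\dots,C_k;D)$ of coalitions, with $k\geq0$, such that the $C_i$ are pairwise disjoint subsets of $D$. The empty coalition may occur any number of times, so $k$ is not bounded by $|N|$.

\begin{proposition}\label{prop:game}
Let $G$ be a finite game form, $B$ a chain and $E=E_G$. For every configuration $(C_1,\dots,C_k;D)$, every positive term $t$ and all $f_1,\dots,f_k,g\in B^S$,
\begin{equation}\label{eq:main}
t\big(E(C_1,f_1),\dots,E(C_k,f_k),\neg E(D,g)\big)\leq E\big(N,t(f_1,\dots,f_k,\neg g)\big).
\end{equation}
\end{proposition}
\begin{proof}
Choose for each $C_i$ a strategy that is optimal for $f_i$, and extend these to a strategy of $D$. Some reply of $\overline D$ produces an outcome $s$ with $g(s)\leq E(D,g)$. We also have $f_i(s)\geq E(C_i,f_i)$ for all $i$. Hence $t(f_1(s),\dots,f_k(s),\neg g(s))$ lies between the two sides of \eqref{eq:main}.
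\end{proof}

For $B=\luk_n$, the next definition gives the playability notions of \cite{KT}. We write $\chi_X$ for the characteristic function of $X$, and put $\tau_\oplus(x)=x\oplus x$ and $\tau_\odot(x)=x\odot x$.

\begin{definition}\label{def:play}
Let $B$ be a subalgebra of $[0,1]$ and $S$ be any nonempty set. A map $E\colon\power N\times B^S\to B$ is \emph{playable} if it has the following properties:
\begin{enumerate}
\item \emph{outcome monotonicity}: $f\leq g$ implies $E(C,f)\leq E(C,g)$;
\item \emph{$N$-maximality}: $\neg E(\varnothing,\neg f)\leq E(N,f)$;
\item \emph{superadditivity}: $E(C,f)\wedge E(C',g)\leq E(C\cup C',f\wedge g)$ if $C\cap C'=\varnothing$;
\item \emph{homogeneity}: $E(C,\tau(f))=\tau(E(C,f))$ for $\tau\in\{\tau_\oplus,\tau_\odot\}$;
\item \emph{liveness} and \emph{safety}: $E(C,1)=1$ and $E(C,0)=0$.
\end{enumerate}
It is \emph{truly playable} if in addition there is $Z\subseteq S$ such that $E(\varnothing,f)=1$ holds exactly when $f\geq\chi_Z$.
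\end{definition}

It follows from \eqref{eq:EG} and Theorem~\ref{thm:pauly} that $E_G$ is truly playable, with $Z$ the range of~$o$.

\begin{proposition}\label{prop:play}
Every playable $E$ satisfies \eqref{eq:main}. If $E$ is truly playable, then $E(\varnothing,f)=\inf_{s\in Z}f(s)$.
\end{proposition}
\begin{proof}
The composites of $m$ maps from $\{\tau_\oplus,\tau_\odot\}$ are the truncations to $[0,1]$ of the functions $z\mapsto2^mz-i$, where $0\leq i<2^m$. So for $0\leq x<y\leq1$ some composite $\tau$ satisfies $\tau(x)=0$ and $\tau(y)=1$, and then $\chi_{\{f\geq y\}}\leq\tau(f)\leq\chi_{\{f>x\}}$. By homogeneity and outcome monotonicity,
\begin{equation}\label{eq:cuts}
\begin{aligned}
x<E(C,f)&\implies E(C,\chi_{\{f>x\}})=1,\\
y>E(C,f)&\implies E(C,\chi_{\{f\geq y\}})=0.
\end{aligned}
\end{equation}
By liveness and safety these implications also hold for $x<0$ and $y>1$. The second assertion of the proposition follows by taking $C=\varnothing$.

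To prove \eqref{eq:main}, put $h=t(f_1,\dots,f_k,\neg g)$, $C_0=\varnothing$ and $f_0=\neg h$. For $\rho>0$ let
\[
X=\bigcap_{i=0}^k\{f_i>E(C_i,f_i)-\rho\}.
\]
By \eqref{eq:cuts}, superadditivity and liveness, $E(D,\chi_X)=1$. The second line of \eqref{eq:cuts} and outcome monotonicity then give $s\in X$ with $g(s)<E(D,g)+\rho$. Each of the numbers $f_1(s),\dots,f_k(s),\neg g(s)$ is greater than the corresponding argument on the left of \eqref{eq:main} minus $\rho$. Moreover,
\[
h(s)<\neg E(\varnothing,\neg h)+\rho\leq E(N,h)+\rho .
\]
Since $t$ is monotone and continuous, \eqref{eq:main} follows as $\rho\to0$.
\end{proof}

The next lemma reduces the construction of a game form to the search for individual outcomes. It is used in both main theorems.

\begin{lemma}\label{lem:game}
Let $S$ and $F$ be finite nonempty sets, $B$ a chain, $f_a\in B^S$ for $a\in F$, and $E\colon\power N\times F\to B$. Assume the following.
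\begin{enumerate}
\item[(i)] $E(\varnothing,a)\leq f_a(s)\leq E(N,a)$ for all $a\in F$ and $s\in S$.
\item[(ii)] For every configuration $(C_1,\dots,C_k;D)$ with all $C_i$ nonempty and all $a_1,\dots,a_k,b\in F$, there is $s\in S$ such that $f_{a_i}(s)\geq E(C_i,a_i)$ for all $i$ and $f_b(s)\leq E(D,b)$.
\end{enumerate}
Then some game form $G$ with outcome set $S$ satisfies $E_G(C,f_a)=E(C,a)$ for all $C\subseteq N$ and $a\in F$.
\end{lemma}
\begin{proof}
Call a set \emph{$C$-basic} if it has the form $\bigcap_{i=1}^k\{f_{a_i}\geq E(C_i,a_i)\}$, where the $C_i$ are nonempty disjoint subsets of $C$. For $k=0$ this set is $S$. Basic sets are nonempty by (ii). For $C\neq N$ let $H(C)$ consist of the supersets of $C$-basic sets, and let $H(N)$ consist of all nonempty subsets of $S$.

We have $H(\varnothing)=\{S\}$. If $C\cap C'=\varnothing$, the intersection of a $C$-basic and a $C'$-basic set is $(C\cup C')$-basic. The conditions of Theorem~\ref{thm:pauly} follow, so $H=H_G$ for some $G$.

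Let $C\neq N$. The set $\{f_a\geq E(C,a)\}$ is $C$-basic; for $C=\varnothing$ this uses (i). Thus $E_G(C,f_a)\geq E(C,a)$. By (ii) with $D=C$, every $C$-basic set contains a point $s$ with $f_a(s)\leq E(C,a)$, which gives the reverse inequality. Finally, $E_G(N,f_a)=\max f_a$, and this equals $E(N,a)$ by (i) and by (ii) for the configuration $(N;N)$.
\end{proof}

\section{Coherence of many-valued effectivity functions}\label{sec:coh}
The proof of Proposition~\ref{prop:play} uses characteristic functions and the absence of infinitesimals. Neither is guaranteed in a Lindenbaum--Tarski algebra or its quotients. We therefore look for a condition that works when goals are the elements of an arbitrary MV-algebra.

\begin{definition}
Let $A$ be an MV-algebra and $B$ a chain. A map $E\colon\power N\times A\to B$ is \emph{coherent} if it satisfies the following two conditions.
\begin{enumerate}
\item[(C1)] $\neg E(\varnothing,\neg a)\leq E(N,a)$ for all $a\in A$.
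\item[(C2)] If $(C_1,\dots,C_k;D)$ is a configuration, $t$ is positive and $t(a_1,\dots,a_k,\neg b)=0$ in $A$, then $t(E(C_1,a_1),\dots,E(C_k,a_k),\neg E(D,b))=0$.
\end{enumerate}
\end{definition}

We need three lemmas. The first is closely related to the description of monotone McNaughton functions in \cite{CK}.

\begin{lemma}\label{lem:down}
If $Z\subseteq[0,1]^k$ is a finite union of rational polytopes, then
\[
{\downarrow}Z=\{y\in[0,1]^k\mid y\leq x\text{ for some }x\in Z\}
\]
is the zero set of a positive term.
\end{lemma}
\begin{proof}
Write $\ell^\#=\max(0,\min(1,\ell))$. If $\ell=c+\sum m_ix_i$ with integers $c$ and $m_i\geq0$, then $\ell^\#$ is given on $[0,1]^k$ by a positive term. This follows by induction on $\sum m_i$ from the standard identity
\[
(\ell+x_i)^\#=(\ell^\#\oplus x_i)\odot(\ell+1)^\#,
\]
which is checked separately for $\ell\geq0$, for $-1\leq\ell\leq0$ and for $\ell\leq-1$.

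For a nonempty rational polytope $Q$, the set $Q-\mathbb R_{\geq0}^k$ is a rational convex polyhedron. It is therefore defined by finitely many inequalities $\ell\leq0$ with integer coefficients. Since it is closed under decreasing any coordinate, the coefficients of the variables are nonnegative. So ${\downarrow}Q$ is the zero set of the join of the corresponding $\ell^\#$. Take the meet of these joins over the polytopes forming $Z$, the empty meet being~$1$.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $A$ be an MV-algebra, $B$ a chain and $\varnothing\neq R\subseteq A\times B$. Assume that
\[
t(a_1,\dots,a_k)=0\implies t(b_1,\dots,b_k)=0
\]
for all $(a_1,b_1),\dots,(a_k,b_k)\in R$ and all positive $t$. Then there are a chain $B'\supseteq B$ and a homomorphism $v\colon A\to B'$ with $v(a)\geq b$ for all $(a,b)\in R$.
\end{lemma}
\begin{proof}
Introduce a constant $c_a$ for each $a\in A$. Consider the first-order theory consisting of the axioms of MV-chains, the diagram of $B$, the equations
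\[
c_0=0,\qquad c_{\neg a}=\neg c_a,\qquad c_{a\oplus a'}=c_a\oplus c_{a'},
\]
and the inequalities $c_a\geq b$ for $(a,b)\in R$. A model of this theory provides $B'$ and $v$. By (F2), $B$ is a subalgebra of an ultrapower $B^*$ of $[0,1]$. By compactness, it suffices to solve in $B^*$ any finite set of the equations and inequalities.

Let $a_1,\dots,a_m$ be the distinct elements whose constants occur in this finite set. Since $B$ is a chain, we may assume that the inequalities are $c_{a_i}\geq b_i$ for $i=1,\dots,k$, where $1\leq k\leq m$. By (F3) the equations amount to one equation $f(c_{a_1},\dots,c_{a_m})=0$, and $f(a_1,\dots,a_m)=0$ holds in $A$. Let $Z$ be the projection to the first $k$ coordinates of the zero set of $f$ in $[0,1]^m$. By (F3) and Lemma~\ref{lem:down}, ${\downarrow}Z$ is the zero set of a positive term $t$. Thus $[0,1]$ satisfies
\begin{gather}
\forall x\ \big(f(x_1,\dots,x_m)=0\implies t(x_1,\dots,x_k)=0\big),\label{eq:q1}\\
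\forall y\ \big(t(y)=0\implies\exists x\,(f(x)=0\text{ and }x_i\geq y_i\text{ for }i\leq k)\big).\label{eq:q2}
\end{gather}
The quasi-identity \eqref{eq:q1} holds in $A$ by (F2). Hence $t(a_1,\dots,a_k)=0$, and so $t(b_1,\dots,b_k)=0$. Sentence \eqref{eq:q2} holds in $B^*$ and yields the required solution.
\end{proof}

The third lemma keeps the new truth degrees inside the variety generated by the old ones.

\begin{lemma}\label{lem:rank}
Let $\mu\colon A\to\luk_n$ be a map such that $t(c)=0$ implies $t(\mu(c))=0$ for all $c\in A$ and all unary positive $t$. Let $v$ be a homomorphism from $A$ into a chain containing $\luk_n$. If $v\leq\mu$ pointwise, then $v(A)\subseteq\luk_n$.
\end{lemma}
\begin{proof}
For $a\in A$ and $j\geq1$ put $c=a\wedge\neg(j.a)$. Then $(j.c)\odot c\leq(j.a)\odot\neg(j.a)=0$. Hence $(j.\mu(c))\odot\mu(c)=0$, which means $\mu(c)\leq\frac1{j+1}$.

Suppose that $v(a)>0$ and $n.v(a)<1$. With $j=n$ we get $0<v(c)\leq\mu(c)\leq\frac1{n+1}$, which is impossible for $\mu(c)\in\luk_n$. By (F4), therefore, $v(A)=\luk_l$ for some $l$. If $l=1$ we are done. Otherwise choose $a$ with $v(a)=\frac1l$ and take $j=l-1$. Then $\frac1l=v(c)\leq\mu(c)\leq\frac1l$, so $\frac1l\in\luk_n$.
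\end{proof}

If $S$ is a set of homomorphisms defined on $A$ and $a\in A$, we write $\hat a$ for the function $s\mapsto s(a)$ on $S$.

\begin{theorem}\label{thm:rep}
Let $A$ be an MV-algebra and $B$ a chain. A map $E\colon\power N\times A\to B$ is coherent if and only if for every finite nonempty $F\subseteq A$ there are a chain $B'\supseteq B$ in the variety generated by $B$ and a finite game form $G$, whose outcomes are homomorphisms $A\to B'$, such that
\[
E(C,a)=E_G(C,\hat a)\qquad\text{for all }C\subseteq N,\ a\in F.
\]
\end{theorem}
\begin{proof}
Each instance of (C1) or (C2) involves finitely many elements of $A$. So the stated condition implies coherence, by Proposition~\ref{prop:game} and the identities $E_G(N,0)=0$ and $E_G(N,f)=\neg E_G(\varnothing,\neg f)$.

Conversely, let $E$ be coherent. There are finitely many choices of a configuration $(C_1,\dots,C_k;D)$ with all $C_i$ nonempty and of elements $a_1,\dots,a_k,b\in F$. For each choice put
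\[
R=\{(a_i,E(C_i,a_i))\mid i\leq k\}\cup\{(\neg b,\neg E(D,b))\}\cup\{(c,E(\varnothing,c))\mid c\in A\}.
\]
Adding copies of $\varnothing$ to the $C_i$ gives a configuration again. Hence (C2), after identifying variables or adding dummy ones, shows that $R$ satisfies the hypothesis of Lemma~\ref{lem:dom}. That hypothesis is unaffected by enlarging $B$. We can thus apply the lemma to these sets $R$ one after another. We obtain a finite set $S$ of homomorphisms into a single chain $B'\supseteq B$ such that the functions $\hat a$ satisfy Lemma~\ref{lem:game}(ii). For all $s\in S$ and $c\in A$ we have
\begin{equation}\label{eq:sandwich}
E(\varnothing,c)\leq s(c)=\neg s(\neg c)\leq\neg E(\varnothing,\neg c)\leq E(N,c).
\end{equation}
So condition (i) holds too, and Lemma~\ref{lem:game} provides $G$.

We may assume that $B'$ is generated by $B$ and the sets $s(A)$. It remains to show that $B'$ lies in the variety generated by $B$. Let $\st$ be the standard part map of (F4). There are three cases.
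\begin{itemize}
\item If $B=\luk_n$, then \eqref{eq:sandwich} and (C2) for the configuration $(N;N)$ allow us to apply Lemma~\ref{lem:rank} to $\mu=E(N,-)$ and each $s\in S$. This gives $B'=B$.
\item If $B$ is infinite and $\st(B)=\luk_n$, apply Lemma~\ref{lem:rank} to $\mu=\st\circ E(N,-)$ and each $\st\circ s$. This gives $\st(B')=\luk_n$, and (F5) applies.
\item If $\st(B)$ is infinite, then $B$ generates all MV-algebras by (F5).\qedhere
\end{itemize}
\end{proof}

\section{Modal language and semantics for effectivity functions}\label{sec:logic}

\subsection{Game models and playable models}
We use the language of \cite{KT}:
\[
\phi::=1\mid p\mid\phi\to\phi\mid\neg\phi\mid[C]\phi,
\]
where $p$ ranges over a countably infinite set of variables and $C\subseteq N$. The other MV-connectives are abbreviations.

\begin{definition}
Let $B$ be a chain. A \emph{$B$-model} $\model M=(S,E,\Val)$ consists of a nonempty set $S$ of states, a map $E(s)\colon\power N\times B^S\to B$ for each $s\in S$, and values $\Val(s,p)\in B$. Propositional connectives are evaluated in $B$ at each state, and
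\[
\Val(s,[C]\phi)=E(s)\big(C,\Val(-,\phi)\big).
\]
A formula is \emph{true} in $\model M$ if its value is $1$ at every state. We call $\model M$ a \emph{finite game model} if $S$ is finite and each $E(s)$ equals $E_G$ for some game form $G$ with outcome set $S$. If $B\subseteq[0,1]$, we call $\model M$ \emph{(truly) playable} if each $E(s)$ is (truly) playable.
\end{definition}

\begin{remark}\label{rem:term}
Fix the states and the game forms of a finite game model. By \eqref{eq:EG}, $\Val(s,\phi)$ is then the value of an MV-term in the arguments $\Val(s',p)$, and this term does not depend on $B$.
\end{remark}

\subsection{The playable logic of a variety}
Let $\V$ be a variety of MV-algebras. A \emph{$\V$-tautology} is a modality-free formula $\phi$ such that $\phi=1$ holds in $\V$.

\begin{definition}\label{def:logic}
The logic $\logic P_\V$ is the least set of formulas that contains the $\V$-tautologies and the axioms below, and is closed under Modus Ponens, Uniform Substitution and Monotonicity (from $\phi\to\psi$ infer $[C]\phi\to[C]\psi$).
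\begin{framed}
\noindent\textbf{The modal axioms of $\logic P_\V$}
\begin{enumerate}
\item[(A1)] $\neg[N]0$,
\item[(A2)] $\neg[\varnothing]\neg p\to[N]p$,
\item[(A3)] $t([C_1]p_1,\dots,[C_k]p_k,\neg[D]q)\to[N]\,t(p_1,\dots,p_k,\neg q)$,
\end{enumerate}
where $(C_1,\dots,C_k;D)$ is any configuration and $t$ is any positive term.
\end{framed}
\end{definition}

Both side conditions of (A3) are syntactic, so the modal axioms form a decidable set.

\begin{lemma}\label{lem:sound}
Let $B\in\V$ be a chain. Every theorem of $\logic P_\V$ is true in all finite game models over $B$ and, if $B\subseteq[0,1]$, in all playable $B$-models.
\end{lemma}
\begin{proof}
Axiom (A3) is true by Propositions~\ref{prop:game} and~\ref{prop:play}. Axioms (A1) and (A2) express safety and $N$-maximality. The same holds for all substitution instances of the axioms. Modus Ponens and Monotonicity preserve truth in each of these models.
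\end{proof}

By Monotonicity, provable equivalence is a congruence on formulas. Let $\free_\V$ be the quotient. Its MV-reduct belongs to $\V$ and is nontrivial by Lemma~\ref{lem:sound}. We denote a formula and its class by the same letter.

\begin{proposition}[Truth Lemma]\label{prop:truth}
Let $\Phi$ be a finite set of formulas, $B\in\V$ a chain and $u\colon\free_\V\to B$ an MV-homomorphism. There are a chain $B'\in\V$ extending $B$, a finite game model over $B'$ and a state $s$ such that $\Val(s,\phi)=u(\phi)$ for all $\phi\in\Phi$.
\end{proposition}
\begin{proof}
We use induction on the largest modal depth in $\Phi$, for all $B$ and $u$ at once. For depth $0$, take one state $s$ with $\Val(s,p)=u(p)$.

For positive depth, let $\Psi$ be the set of formulas $\psi$ such that some $[C]\psi$ is a subformula of a member of $\Phi$. The largest modal depth in $\Psi$ is smaller than that in $\Phi$. The map $E(C,a)=u([C]a)$ on $\power N\times\free_\V$ is coherent: (C1) follows from (A2), and (C2) follows from (A3) and (A1). Theorem~\ref{thm:rep} gives a chain $B_0\in\V$ extending $B$ and a game form $G$ with outcomes $v_1,\dots,v_m\colon\free_\V\to B_0$ such that
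\[
E_G(C,\hat\psi)=u([C]\psi)\qquad\text{for all }C\subseteq N,\ \psi\in\Psi.
\]
For $i=1,\dots,m$ in turn, apply the induction hypothesis to $\Psi$ and to $v_i$, viewed as a map into $B_{i-1}$. This yields a chain $B_i\in\V$ extending $B_{i-1}$ and a finite game model $\model M_i$ over $B_i$ with a state $s_i$ at which each $\psi\in\Psi$ has value $v_i(\psi)$.

Regard all $\model M_i$ as models over $B'=B_m$ and form their disjoint union. Add a state $s$ with $\Val(s,p)=u(p)$, and attach to it the game form $G$ with each outcome $v_i$ replaced by $s_i$. The values at the old states do not change. Hence $\Val(s,[C]\psi)=u([C]\psi)$ for all $\psi\in\Psi$. Every member of $\Phi$ is a propositional combination of such formulas and of variables, so the claim follows.
\end{proof}

\begin{theorem}[Completeness of $\logic P_\V$]\label{thm:comp}
Let $\V$ be a nontrivial variety of MV-algebras and $\mathcal K$ be any class of chains generating $\V$. For every formula $\phi$, the following are equivalent:
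\begin{enumerate}
\item $\vdash_{\logic P_\V}\phi$.
\item $\phi$ is true in every finite game model over a member of $\mathcal K$.
\end{enumerate}
If $\mathcal K$ consists of subalgebras of $[0,1]$, they are also equivalent to each of:
\begin{enumerate}\setcounter{enumi}{2}
\item $\phi$ is true in every playable $B$-model with $B\in\mathcal K$.
\item $\phi$ is true in every finite playable $B$-model with $B\in\mathcal K$.
\item $\phi$ is true in every truly playable $B$-model with $B\in\mathcal K$.
\end{enumerate}
In particular, all five are equivalent when $\V$ is the variety of all MV-algebras and $\mathcal K$ is $\{[0,1]\}$, $\{\mathbb Q\cap[0,1]\}$ or $\{\luk_n\mid n\geq1\}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sound}, (1) implies the other assertions. Each of (3)--(5) implies (2), since finite game models are truly playable.

Suppose that (1) fails. By (F1) there is a homomorphism $u$ from $\free_\V$ onto a chain in $\V$ with $u(\phi)\neq1$. Proposition~\ref{prop:truth} gives a finite game model over a chain in $\V$ and a state $s$ with $\Val(s,\phi)\neq1$. Let $T$ be the term that computes $\Val(s,\phi)$ according to Remark~\ref{rem:term}. The equation $T=1$ fails in $\V$, hence in some $B\in\mathcal K$. A falsifying assignment in $B$ defines a countermodel to $\phi$ with the same states and game forms. So (2) fails.
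\end{proof}

\begin{corollary}
Each logic $\logic P_\V$ is decidable.
\end{corollary}
\begin{proof}
By (F6), $\V$ is finitely based, so the theorems are recursively enumerable. Also by (F6), $\V$ is generated by finitely many computable chains. The finite game models over these chains can be enumerated using Theorem~\ref{thm:pauly}, with valuations restricted to the variables of a given formula. So the non-theorems are recursively enumerable as well.
\end{proof}

\subsection{Truly playable enriched models}
The second completeness theorem of \cite{KT} concerns an additional modality $[\Oo]$, and it extends in the same way. The \emph{standard enrichment} of a truly playable model interprets this modality by
\[
\Val(s,[\Oo]\phi)=\inf\{\Val(s',\phi)\mid E(s)(\varnothing,\neg\chi_{\{s'\}})=0\}.
\]
Define $\logic{TP}_\V$ as in Definition~\ref{def:logic}, in the enlarged language and with the extra axiom $[\Oo]p\leftrightarrow[\varnothing]p$.

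\begin{corollary}
Let $\V$ be generated by a subalgebra $B$ of $[0,1]$. Then $\logic{TP}_\V$ is sound and complete for the standard enrichments of truly playable $B$-models, and also for those of finite game models over $B$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:play}, the infimum above ranges over the set $Z$ of Definition~\ref{def:play} and equals $\Val(s,[\varnothing]\phi)$. Replacing $[\Oo]$ by $[\varnothing]$ therefore turns every formula into one that is equivalent to it both provably and semantically. Now apply Theorem~\ref{thm:comp}.
\end{proof}

\section{Finite axiomatizability of playable logics}\label{sec:fin}
Axiom (A3) has infinitely many instances. We now determine when they can be replaced by finitely many axioms and rules.

A \emph{rule} $\phi_1,\dots,\phi_m/\psi$ is \emph{$\V$-sound} if, in every finite game model over a chain in $\V$, the truth of all $\phi_i$ implies the truth of $\psi$. Axioms are the rules with $m=0$. Modus Ponens and Monotonicity are $\V$-sound. If $\V$ is the variety of all MV-algebras, it suffices to test soundness over $[0,1]$, by Remark~\ref{rem:term} and (F2).

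A \emph{$\V$-sound calculus} is a set of $\V$-sound rules. Its theorems are the formulas derivable by substitution instances of these rules. The \emph{width} of a rule is the number of formulas $\alpha$ such that some $[C]\alpha$ occurs in it as a subformula. A rule is \emph{strategic} if it contains a modality other than $[\varnothing]$ and $[N]$.

\subsection{Finite-valued varieties}
We call $\V$ \emph{finite-valued} if it is generated by finitely many finite chains. For any $\V$, let $\logic Q_\V$ be defined like $\logic P_\V$, but with the following modal axioms.
\begin{framed}
\noindent\textbf{The modal axioms of $\logic Q_\V$}
\begin{enumerate}
\item[(Q1)] $[C]\tau(p)\leftrightarrow\tau([C]p)$ for $\tau\in\{\tau_\oplus,\tau_\odot\}$,
\item[(Q2)] $[C]1$ and $\neg[C]0$,
\item[(Q3)] $([C]p\wedge[C']q)\to[C\cup C'](p\wedge q)$ for $C\cap C'=\varnothing$,
\item[(Q4)] $\neg[\varnothing]\neg p\to[N]p$.
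\end{enumerate}
\end{framed}
\noindent
For the variety generated by $\luk_n$ this is the logic $\logic P_n$ of Kroupa and Teheux.\footnote{The list displayed in the arXiv text of \cite{KT} omits $[C]1$ and has $[\varnothing]p\to\neg[N]\neg p$ in place of (Q4). We state the axioms as they are used in the proofs there. An adjustment is needed, since the displayed list holds when every $[C]$ is the constant $0$.} The following proof uses their threshold method.

\begin{proposition}\label{prop:finite}
If $\V$ is finite-valued, then $\logic Q_\V=\logic P_\V$.
\end{proposition}
\begin{proof}
Axioms (Q1)--(Q4) are true in finite game models, so $\logic Q_\V\subseteq\logic P_\V$ by Theorem~\ref{thm:comp}. For the converse we have to derive (A3).

By (F6), all chains in $\V$ embed in some $\luk_n$. For nonzero $x\in\luk_n$, let $\tau_x$ be a composite of $\tau_\oplus$ and $\tau_\odot$ with $\tau_x(x-\frac1n)=0$ and $\tau_x(x)=1$. Let $\tau_0$ be the constant $1$ and $\tau_{1+1/n}$ the constant $0$. By (Q1) and (Q2), each $\tau_x$ provably commutes with each $[C]$.

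Suppose that an instance of (A3) is not in $\logic Q_\V$, and put $\psi=t(p_1,\dots,p_k,\neg q)$. By (F1), some homomorphism $u$ from the Lindenbaum--Tarski algebra of $\logic Q_\V$ to $\luk_n$ satisfies
\[
u([N]\psi)<c:=t(b_1,\dots,b_k,\neg d),\quad\text{where } b_i=u([C_i]p_i),\ d=u([D]q).
\]
Then $u([C_i]\tau_{b_i}(p_i))=1$ for all $i$. Also $u([N]\tau_c(\psi))=0$, so $u([\varnothing]\neg\tau_c(\psi))=1$ by (Q4). By (Q2) and (Q3), $u([D]\alpha)=1$ for
\[
\alpha=\neg\tau_c(\psi)\wedge\bigwedge_i\tau_{b_i}(p_i).
\]
The formula $\alpha\to\tau_{d+1/n}(q)$ is an $\luk_n$-tautology, because $p_i\geq b_i$ for all $i$ and $q\leq d$ together imply $\psi\geq c$. Monotonicity gives $u([D]\tau_{d+1/n}(q))=1$. But this value is $\tau_{d+1/n}(d)=0$, a contradiction.
\end{proof}

\subsection{Almost coherent effectivity functions}
For $r\geq1$ consider the formula
\[
\theta_r:\qquad\bigwedge_{j=1}^r\big([\varnothing]q_j\oplus j.[\{1\}]p\big)\ \to\ [\{1\}]\bigwedge_{j=1}^r(q_j\oplus j.p).
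\]
It is true in every finite game model. Indeed, if player $1$ plays optimally for $p$, then every resulting outcome gives $p$ at least the value of $[\{1\}]p$ and gives each $q_j$ at least the value of $[\varnothing]q_j$. Hence $\theta_r\in\logic P_\V$ for every $\V$. We construct an effectivity function that violates $\theta_r$, although it agrees with a game form on any set of fewer than $r/2$ arguments.

Let $B$ be the unit interval of the lexicographically ordered group $\mathbb Z^4$ with unit $(1,0,0,0)$. We write its elements as
\[
x_0+x_1\varepsilon+x_2\eta+x_3\delta,\qquad 1\gg\varepsilon\gg\eta\gg\delta>0.
\]
Let $K$ be the subalgebra defined by $x_3=0$. For $x\in K$ put
\[
d_0(x)=x_2,\qquad d_j(x)=2r(jx_1+x_2)\quad(1\leq j\leq r).
\]
For distinct $j,l\in\{1,\dots,r\}$ we have $l\,d_j-j\,d_l=2r(l-j)d_0$ and $j+l\leq2r$. Therefore
\begin{equation}\label{eq:two}
|d_0(x)|\leq\max(|d_j(x)|,|d_l(x)|).
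\end{equation}

For $0\leq j\leq r$, the two maps $h_j^\pm(x)=x\pm d_j(x)\delta$ are MV-embeddings $K\to B$, since they are restrictions of unit-preserving embeddings of ordered groups. Their values at $x$ are, in some order,
\[
L_j(x)=x-|d_j(x)|\delta\qquad\text{and}\qquad U_j(x)=x+|d_j(x)|\delta.
\]
By the lexicographic order,
\begin{equation}\label{eq:sep}
x<y\text{ in }K\implies U_j(x)<L_l(y)\qquad(0\leq j,l\leq r).
\end{equation}

Define $E_r\colon\power N\times K^r\to B$, for $a=(a_1,\dots,a_r)$, by
\[
E_r(C,a)=\begin{cases}
\min_{1\leq j\leq r}L_j(a_j)&\text{if }1\notin C,\\
\max_{1\leq j\leq r}U_j(a_j)&\text{if }C=N,\\
\min_{1\leq j\leq r}U_j(a_j)&\text{if }1\in C\neq N\text{ and }a\text{ is not constant},\\
\min_{0\leq j\leq r}U_j(x)&\text{if }1\in C\neq N\text{ and }a=(x,\dots,x).
\end{cases}
\]
Note that $E_r(\varnothing,a)\leq E_r(C,a)\leq E_r(N,a)$. Informally, the opponents of player $1$ choose an index $j$ and player $1$ controls a sign. For constant goals the opponents have an extra index $0$, which corresponds to no coordinate. By \eqref{eq:two}, this index can be simulated at any coordinate that the goals under consideration do not single out.

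Let $S_r$ be the set of homomorphisms $s_j^\pm\colon K^r\to B$ given by $s_j^\pm(a)=h_j^\pm(a_j)$ for $1\leq j\leq r$. Then
\begin{equation}\label{eq:minmax}
E_r(\varnothing,a)=\min_{s\in S_r}s(a),\qquad E_r(N,a)=\max_{s\in S_r}s(a).
\end{equation}

\begin{lemma}\label{lem:almost}
Let $F\subseteq K^r$ satisfy $0<2|F|<r$. There are a finite set $S\supseteq S_r$ of homomorphisms $K^r\to B$ and a game form $G$ with outcome set $S$ such that $E_G(C,\hat a)=E_r(C,a)$ for all $C\subseteq N$ and $a\in F$.
\end{lemma}
\begin{proof}
Call an index \emph{exceptional} for $a$ if it is the only index at which $a$ attains its minimum, or the only one at which $a$ attains its maximum. Each $a$ has at most two exceptional indices. So we can fix $j\in\{1,\dots,r\}$ that is exceptional for no $a\in F$. Put
\[
w^\pm(a)=h_0^\pm(a_j),\qquad S=S_r\cup\{w^+,w^-\}.
\]
We check the hypotheses of Lemma~\ref{lem:game}.

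(i) For $s\in S_r$ use \eqref{eq:minmax}. Let $a\in F$. If $a_j$ is not the minimum of $a$, then $w^\pm(a)>E_r(\varnothing,a)$ by \eqref{eq:sep}. Otherwise $a_l=a_j$ for some $l\neq j$, and \eqref{eq:two} gives
\[
w^\pm(a)\geq L_0(a_j)\geq\min(L_j(a_j),L_l(a_l))\geq E_r(\varnothing,a).
\]
The same argument with maxima gives $w^\pm(a)\leq E_r(N,a)$.

(ii) By (i), the requirement imposed by a coalition $C_i$ with $1\notin C_i$ holds at every $s\in S$. So does the requirement imposed by $D$ when $D=N$. At most one $C_i$ contains player $1$. Thus at most two requirements remain, of the form
\[
s(a)\geq E_r(C,a)\qquad\text{and}\qquad s(b)\leq E_r(D,b).
\]
Either one alone can be met, by \eqref{eq:minmax}. Both remain only if $1\in C\subseteq D\neq N$. We then distinguish three cases.

\emph{Case 1: $E_r(D,b)=U_l(b_l)$ for some $l\geq1$.} Choose $s\in\{s_l^+,s_l^-\}$ with $s(a)=U_l(a_l)$. Then $s(a)\geq E_r(C,a)$ and $s(b)\leq U_l(b_l)$.

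If Case 1 does not apply, then $b=(y,\dots,y)$ and $E_r(D,b)=U_0(y)$.

\emph{Case 2: $a$ is not constant.} Choose $l$ such that $a_l$ is not the minimum of $a$, and choose $s\in\{s_l^+,s_l^-\}$ with $s(b)=L_l(y)$. Then $s(b)\leq y\leq U_0(y)$, and $s(a)>E_r(C,a)$ by \eqref{eq:sep}.

\emph{Case 3: $a=(x,\dots,x)$.} Choose $s\in\{w^+,w^-\}$ with $s(a)=U_0(x)$. Then $s(a)\geq E_r(C,a)$ and $s(b)\leq U_0(y)$.
\end{proof}

Let $\mathbf A_r$ be the MV-algebra $B\times K^r$ expanded by the operations
\[
[C](b,a)=(E_r(C,a),a).
\]
A \emph{valuation} is a homomorphism $e$ from the algebra of formulas to $\mathbf A_r$. We write $e=(e_0,e_1)$. A formula $\phi$ is \emph{valid} in $\mathbf A_r$ if $e(\phi)=1$ for every valuation $e$.

\begin{lemma}\label{lem:rules}
Assume $B\in\V$. Let $\phi_1,\dots,\phi_m/\psi$ be a $\V$-sound rule that is not strategic or has width less than $r/2$. If a valuation $e$ in $\mathbf A_r$ satisfies $e(\phi_i)=1$ for all $i$, then $e(\psi)=1$.
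\end{lemma}
\begin{proof}
If the rule is strategic, take $S$ and $G$ from Lemma~\ref{lem:almost}, applied to the set of all $e_1(\alpha)$ such that some $[C]\alpha$ occurs in the rule. Otherwise let $S=S_r$ and let $G$ be the game form in which player $1$ picks the outcome. In both cases, using \eqref{eq:minmax} in the second, we have
\begin{equation}\label{eq:agree}
E_G\big(C,\widehat{e_1(\alpha)}\big)=E_r(C,e_1(\alpha))=e_0([C]\alpha)
\end{equation}
for every subformula $[C]\alpha$ of the rule.

Define a finite game model $\model M$ over $B$ with states $S\cup\{s_*\}$. The new state $s_*$ carries $G$ and has $\Val(s_*,p)=e_0(p)$. Each $s\in S$ carries a game form with constant outcome $s$ and has $\Val(s,p)=s(e_1(p))$. Since $e_1([C]\alpha)=e_1(\alpha)$, induction shows that $\Val(s,\alpha)=s(e_1(\alpha))$ for all formulas $\alpha$ and all $s\in S$. By \eqref{eq:agree}, it follows that $\Val(s_*,\alpha)=e_0(\alpha)$ for all subformulas $\alpha$ of the rule.

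The homomorphisms in $S_r$ separate the elements of $K^r$. Hence a subformula $\alpha$ of the rule is true in $\model M$ if and only if $e(\alpha)=1$. The claim now follows from $\V$-soundness.
\end{proof}

\begin{lemma}\label{lem:theta}
The formula $\theta_r$ is not valid in $\mathbf A_r$.
\end{lemma}
\begin{proof}
Choose a valuation with $e_1(p)=(\eta,\dots,\eta)$ and such that $e_1(q_j)$ has entry $\varepsilon-j\eta$ at index $j$ and entry $1$ elsewhere. We have $\{1\}\neq N$, $d_0(\eta)=1$ and $d_j(\eta)=2r$ for $j\geq1$. Hence $e_0([\{1\}]p)=\eta+\delta$. Since $d_j(\varepsilon-j\eta)=0$, we have $e_0([\varnothing]q_j)=\varepsilon-j\eta$. So $e_0$ sends the antecedent of $\theta_r$ to
\[
\min_{1\leq j\leq r}\big(\varepsilon-j\eta+j(\eta+\delta)\big)=\varepsilon+\delta.
\]
On the other hand, $e_1\big(\bigwedge_j(q_j\oplus j.p)\big)=(\varepsilon,\dots,\varepsilon)$ and $d_0(\varepsilon)=0$. So $e_0$ sends the consequent to $\varepsilon$, and $e_0(\theta_r)=1-\delta<1$.
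\end{proof}

\subsection{Characterization of finite axiomatizability}

\begin{theorem}\label{thm:dich}
Let $N$ be finite with $|N|\geq2$, and let $\V$ be a nontrivial variety of MV-algebras. The following are equivalent:
\begin{enumerate}
\item $\V$ is finite-valued.
\item $\logic P_\V=\logic Q_\V$.
\item $\logic P_\V$ is the set of theorems of a finite $\V$-sound calculus.
\item $\logic P_\V$ is the set of theorems of a $\V$-sound calculus whose strategic rules have bounded width.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (1) $\Rightarrow$ (2) is Proposition~\ref{prop:finite}. For (2) $\Rightarrow$ (3), note that (Q1)--(Q4) and Monotonicity are finitely many rules, and that the $\V$-tautologies are finitely axiomatizable by (F6). The implication (3) $\Rightarrow$ (4) is trivial.

Assume that (4) holds and (1) fails. By (F6), $\V$ contains Chang's algebra $\luk_1^\omega$. Since $\st(B)=\luk_1$, it contains $B$ by (F5). Choose $r$ greater than twice the width of every strategic rule of the calculus. The composite of a substitution and a valuation is a valuation. So by Lemma~\ref{lem:rules}, the formulas valid in $\mathbf A_r$ are closed under all substitution instances of the rules. Hence every theorem of the calculus is valid in $\mathbf A_r$. This contradicts Lemma~\ref{lem:theta}, because $\theta_r\in\logic P_\V$.
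\end{proof}

\begin{remark}
Over $[0,1]$, axioms (Q1)--(Q4) and Monotonicity transcribe the definition of playability, yet they do not derive all formulas true in playable models. Clause (4) shows that the gap remains after adding all valid formulas in $[\varnothing]$ and $[N]$ together with all instances of (A3) up to any fixed arity $k$. Thus the unbounded repetition of the empty coalition in (A3) cannot be avoided.
\end{remark}

\section{Conclusions and future research}
We have axiomatized Coalition Logic over every nontrivial variety of MV-algebras and determined, for two or more players, when a finite sound calculus exists. We close with three questions.
\begin{enumerate}
\item Theorem~\ref{thm:dich} concerns rules that preserve truth in models. Does the $[0,1]$-valued logic have a finite calculus if rules are only required to preserve validity?
\item The formulas $\theta_r$ use more and more variables, but our lower bound concerns width. Do finitely many variables suffice for an axiomatization when $N$ is fixed?
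\item Lemma~\ref{lem:game} uses only the order of the truth degrees. Analogues of Lemma~\ref{lem:dom} might therefore lead to completeness theorems over other many-valued logics, such as product logic. For which of them is the coalitional extension finitely axiomatizable?
\end{enumerate}

\appendix
\section{MV-algebras}\label{app}
Our general reference is \cite{CDM}. If $H$ is a totally ordered abelian group and $u>0$, the interval $[0,u]$ is an MV-chain under $x\oplus y=\min(x+y,u)$ and $\neg x=u-x$. Every MV-chain arises in this way. The derived operations are $1=\neg0$, $x\odot y=\neg(\neg x\oplus\neg y)$ and $x\to y=\neg x\oplus y$; the lattice operations are also term-definable. Nontrivial varieties of MV-algebras correspond to consistent axiomatic extensions of {\L}ukasiewicz logic. We write $\luk_n^\omega$ for the interval from $(0,0)$ to $(n,0)$ in the lexicographically ordered group $\mathbb Z^2$. Chang's algebra $\luk_1^\omega$ embeds in every $\luk_n^\omega$.

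We use the following known results. Fact (F1) is Chang's subdirect representation theorem, (F2) is due to Di Nola \cite{DiNola}, and (F5) and (F6) are part of Komori's classification \cite{Komori}; see also \cite[Chapter 8]{CDM}.
\begin{enumerate}
\item[(F1)] If $a\neq1$ in an MV-algebra, then some homomorphism $u$ onto a chain satisfies $u(a)\neq1$.
\item[(F2)] Every chain embeds in an ultrapower of $[0,1]$. Consequently, every quasi-identity true in $[0,1]$ is true in all MV-algebras.
\item[(F3)] A finite set of equations is equivalent, over all MV-algebras, to one equation $f=0$. Terms define continuous piecewise affine functions on $[0,1]^m$, and their zero sets are finite unions of rational polytopes.
\item[(F4)] Every chain has a unique homomorphism $\st$ into $[0,1]$. A chain contains at most one copy of each $\luk_n$, which we identify with $\luk_n$. If $n.x=1$ for all nonzero elements $x$ of a chain, then the chain is $\luk_l$ for some $l\leq n$.
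\item[(F5)] Let $B$ be a chain. If $\st(B)$ is infinite, then $B$ generates the variety of all MV-algebras. If $B$ is infinite and $\st(B)=\luk_n$, then the variety generated by $B$ contains every chain $B'$ with $\st(B')=\luk_n$.
\item[(F6)] The variety of all MV-algebras is generated by $\mathbb Q\cap[0,1]$, and also by $\{\luk_n\mid n\geq1\}$. Every proper subvariety is generated by finitely many chains of the forms $\luk_n$ and $\luk_n^\omega$. Every variety of MV-algebras is finitely based, so its tautologies are finitely axiomatizable with Modus Ponens. The chains in the variety generated by $\luk_n$ are, up to isomorphism, the subalgebras of $\luk_n$.
\end{enumerate}

\end{document}
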